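\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Proof of Balance and Asymptotic Normality for Non-Markovian Covariate Adaptive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under an unequal allocation ratio, a covariate adaptive randomization procedure can balance the covariates it uses and still push the imbalance of other covariates away from zero.
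Fang and Ma studied this shift problem for procedures whose allocation function has a parameter that is updated during the trial.
They proved that the imbalance vector is bounded in probability, established a central limit theorem for additional covariates, and deduced that their feasible procedure has no shift.
We give a short proof of these results under the original assumptions.
Its only external limit theorems for dependent variables are the martingale strong law and the martingale central limit theorem.
One geometric series yields the invariant probability, the solution of the Poisson equation and their dependence on the parameter, so no ergodic theorem for Markov chains is needed.
A logarithmic bound along each path then controls the error terms.
For the feasible procedure, we also remove the spread-out assumption and compute the asymptotic variance.
\end{abstract}
\textbf{Keywords:} Covariate Adaptive Randomization, Shift Problem, Central Limit Theorem, Poisson Equation, Martingale

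\section{Introduction}

Experimenters who enroll units one at a time often use baseline covariates to keep the treatment groups comparable.
Such covariate adaptive randomization (CAR) procedures include the minimization method \cite{PS} and its extensions \cite{HH,MLZH}.
When the target ratio $\rho:(1-\rho)$ is unequal, balancing one covariate can harm another.
Liu, Hu and Ma \cite{LHM} found that the imbalance $\sum_{i\le n}(T_i-\rho)Y_i$ of a covariate $Y$ not used by the procedure may grow linearly in $n$.
This is called the shift problem.

Fang and Ma \cite{FM} addressed it with an allocation function whose parameter is learned from the enrolled units, so that the imbalance vector is no longer a Markov chain.
Their Theorem 2.1 states that negative feedback keeps this vector bounded in probability.
Their main limit theorem, Theorem 3.2, gives asymptotic normality for additional covariates under a general allocation function with convergent parameters.
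Their Corollaries 5.1 and 5.2 conclude that a specific procedure, called feasible, is balanced and free of shift.
We prove all four statements at full strength.

The proof in \cite{FM} passes through the ergodic theory of adaptive Markov chains.
It establishes irreducibility and aperiodicity and identifies a maximal irreducibility measure.
It then imports simultaneous geometric ergodicity and perturbation bounds from \cite{MT,FMP}, adapts a law of large numbers from \cite{FMPV}, and estimates three parts of the conditional variance separately.
The same authors later extended this approach to a response-adaptive design, for which they also derived the variance \cite{FM2}.
Shorter arguments exist in neighboring settings.
Laitinen and Vihola \cite{LV} treat uniformly ergodic kernels with a common invariant probability, but neither property is available here.
Zhang \cite{Zh} and Tao and Zhang \cite{TZ} analyze other shift-free procedures by using the particular form of their allocation rules, and so do not cover the general theorem.

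Like \cite{FM}, we approximate the sum by a martingale through the Poisson equation, a method brought to adaptive chains by Andrieu and Moulines \cite{AM}.
The simplification lies in how little is needed to carry this out, and it has three sources.

First, the minorizing measure may sit anywhere in space.
We therefore never steer the chain back to its starting point, and the minorization takes one paragraph (Lemma \ref{lem:minor}).

Second, subtracting the minorizing measure leaves a kernel that is a strict contraction, by the single inequality \eqref{eq:contraction}.
Its geometric series gives the invariant probability and the solution of the Poisson equation by formulas that are visibly Lipschitz in the parameter (Lemma \ref{lem:poisson}).
This replaces all of the ergodic and perturbation theory.
The formulas are those of Nummelin \cite{Nu}, and norm estimates for such residual kernels appear in \cite{Ka,HL}.
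Adding a constant to the Lyapunov function to obtain a contraction is the device of Hairer and Mattingly \cite{HM}, which Car\`e et al.\ \cite{CCGGR} applied to parameter-dependent Poisson equations.
We prove the version we need directly.

Third, the imbalance vector is almost surely $O(\log n)$, so an exponential weight with a small exponent grows more slowly than any prescribed power of $n$.
A similar use of slow growth is made in \cite{SV}.
The error terms can then be estimated path by path, almost as if the functions involved were bounded.
The conditional variance is handled in one piece by a second use of the Poisson equation, much as in \cite{LV}.

The feasible procedure needs even less.
After a suitable linear function of the balanced covariates is subtracted from $Y$, its imbalance is exactly a martingale.
This argument is adapted from Tao and Zhang \cite{TZ}, who used the least squares residual for their own procedure with discrete covariates; see also the linear solution of a Poisson equation in \cite{ZH}.
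Here an instrumental variable residual takes its place, and it works for all values of the parameter at once.

Section \ref{sec:framework} describes the framework and states the balance result.
Section \ref{sec:shift} states the central limit theorem, Section \ref{sec:feasible} treats the feasible procedure, and Section \ref{sec:discussion} concludes.
Complete proofs are in Appendices \ref{app:general}--\ref{app:clt}, and the two martingale theorems we quote are in Appendix \ref{app:other}.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm and for the norm of the parameter, and $B(z,r)$ for an open ball.
For a measure $\nu$ and a kernel $P$, put $\nu f=\int f\,d\nu$ and $Pf(\Lambda)=\int f(y)P(\Lambda,dy)$.
For $t>0$, let
\[
V_t(\Lambda)=e^{t\|\Lambda\|},\qquad |f|_t=\sup_{\Lambda\in\R^d}\frac{|f(\Lambda)|}{V_t(\Lambda)},
\]
and let $\cB_t$ be the Banach space of measurable functions with $|f|_t<\infty$.
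The letter $C$ denotes a finite nonrandom constant that may change between occurrences.
Constants implied by an almost sure $O(\cdot)$ may be random.

\section{General Framework of the Randomization Procedure}
\label{sec:framework}

\subsection{General Framework}

The covariates $(X_n,Y_n,Z_n)$, $n\ge1$, are i.i.d.\ copies of $(X,Y,Z)$.
The vector $X\in\R^d$, with distribution $\Gamma$, is to be balanced, and $Y$ and $Z$ are real additional covariates.
Unit $n$ receives the assignment $T_n\in\{0,1\}$.
For a target $\rho\in(0,1)$, the imbalance vector is
\[
\Lambda_0=0,\qquad \Lambda_n=\sum_{i=1}^n(T_i-\rho)X_i .
\]
The parameters $\theta_n$ take values in a separable normed space, such as a space of matrices.
The following assumption is in force throughout.

\begin{assumption}
\label{as:design}
The sequences $(X_n,Y_n,Z_n,T_n)_{n\ge1}$ and $(\theta_n)_{n\ge0}$ are adapted to a filtration $(\F_n)$, and $(X_{n+1},Y_{n+1},Z_{n+1})$ is independent of $\F_n$.
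Moreover,
\[
\mathbb{P}(T_{n+1}=1\mid\F_n,X_{n+1},Y_{n+1},Z_{n+1})=g_{\theta_n}(\Lambda_n,X_{n+1}),
\]
where the allocation function $g$ is measurable and takes values in $[\iota,1-\iota]$ for some $\iota>0$.
\end{assumption}

Given $\F_n$, the distribution of $\Lambda_{n+1}$ is thus $P_{\theta_n}(\Lambda_n,\cdot)$, where
\[
P_\theta f(\Lambda)=\E\big[g_\theta(\Lambda,X)f(\Lambda+(1-\rho)X)+\{1-g_\theta(\Lambda,X)\}f(\Lambda-\rho X)\big].
\]

\subsection{Boundedness of the Imbalance Vector}

\begin{assumption}
\label{as:exp}
$\E e^{\lambda\|X\|}<\infty$ for some $\lambda>0$.
\end{assumption}

Let $W_\Gamma$ be the linear span of the support of $\Gamma$, so that $\Lambda_n\in W_\Gamma$ almost surely.
Fix $M,\Delta>0$.
The negative feedback set $K_{M,\Delta}$ consists of the parameters $\theta$ for which
\begin{equation}
\label{eq:feedback}
\E\big[\{g_\theta(\Lambda,X)-\rho\}X\big]^T\frac{\Lambda}{\|\Lambda\|}\le-\Delta
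\qquad\text{whenever }\Lambda\in W_\Gamma\text{ and }\|\Lambda\|\ge M .
\end{equation}

\begin{theorem}
\label{thm:bounded}
Let Assumption \ref{as:exp} hold, and suppose that almost surely $\theta_n\in K_{M,\Delta}$ for all large $n$.
Then $\Lambda_n=O_P(1)$.
Moreover, with the constant $t_0>0$ of Lemma \ref{lem:drift}, almost surely $V_{t_0}(\Lambda_n)\le n^2$ for all large $n$.
\end{theorem}

The first conclusion is Theorem 2.1 of \cite{FM}.
The second is the logarithmic bound on which our error estimates rest.

\section{The Shift Problem}
\label{sec:shift}

\subsection{Shift under Fixed Parameters}

Let $\Gamma_\rho$ be the distribution of $(T-\rho)X$ when $T$ is Bernoulli$(\rho)$ and independent of $X$.
The next assumption says that $\Gamma_\rho$ is spread out.

\begin{assumption}
\label{as:spread}
For some integer $d_s\ge1$ and some measurable $f_s\ge0$ with $\int f_s(y)\,dy>0$, the $d_s$-fold convolution of $\Gamma_\rho$ satisfies $\Gamma_\rho^{*d_s}(dy)\ge f_s(y)\,dy$.
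\end{assumption}

This forces $W_\Gamma=\R^d$, because $\Gamma_\rho^{*d_s}$ is carried by $W_\Gamma$ and proper subspaces are Lebesgue null.
For integrable $Y$, put
\[
h_\theta(\Lambda)=\E\big[\{g_\theta(\Lambda,X)-\rho\}Y\big],
\]
so that $\E[(T_{n+1}-\rho)Y_{n+1}\mid\F_n]=h_{\theta_n}(\Lambda_n)$.
Write $\E_{\theta,\Lambda}$ for expectation when the parameter is held at $\theta$ and the imbalance vector starts from $\Lambda$.

\begin{theorem}
\label{thm:fixed}
Under Assumptions \ref{as:exp} and \ref{as:spread}, $P_\theta$ has a unique invariant probability $\pi_\theta$ for every $\theta\in K_{M,\Delta}$.
If $\E|Y|<\infty$, then
\[
\Big|\E_{\theta,\Lambda}\sum_{i=1}^n(T_i-\rho)Y_i-n\,\pi_\theta h_\theta\Big|\le C\,\E|Y|\,V_{t_0}(\Lambda),
\]
with $C$ independent of $n$, $\Lambda$, $Y$ and $\theta\in K_{M,\Delta}$.
\end{theorem}

This is the bound in Theorem 3.1 of \cite{FM}.
It identifies $\pi_\theta h_\theta$ as the long-run shift per unit.

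\subsection{Shift under Convergent Parameters}

Let $S$ be a closed ball of positive radius centered at a fixed parameter $\theta^*$.

\begin{assumption}
\label{as:lip}
$S\subset K_{M,\Delta}$, and there is a constant $L_g$ such that $|g_\theta(\Lambda,x)-g_{\theta'}(\Lambda,x)|\le L_g\|\theta-\theta'\|$ for all $\theta,\theta'\in S$ and all $\Lambda,x$.
\end{assumption}

\begin{assumption}
\label{as:theta}
For some $\kappa>1/2$, almost surely $\theta_n\to\theta^*$ and $\|\theta_{n+1}-\theta_n\|=O(n^{-\kappa})$.
\end{assumption}

Set $\mu_n=\pi_{\theta_n}h_{\theta_n}$ if $\theta_n\in S$, and $\mu_n=\pi_{\theta^*}h_{\theta^*}$ otherwise.

\begin{theorem}
\label{thm:clt}
Let Assumptions \ref{as:exp} and \ref{as:spread}--\ref{as:theta} hold, and let $\E Y^2+\E Z^2<\infty$.
Then there is a $\sigma\ge0$ such that
\[
\frac1{\sqrt N}\sum_{n=1}^N\big[(T_n-\rho)Y_n+Z_n-\mu_{n-1}-\E Z\big]\xrightarrow{d}\mathcal N(0,\sigma^2).
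\]
The limit is the same as under the fixed parameter $\theta_n\equiv\theta^*$.
\end{theorem}

\begin{remark}
This is Theorem 3.2 of \cite{FM}, where the radius of $S$ is written $\min\{r_d,r_g\}$.
The parameter may stay outside $K_{M,\Delta}$ for a random time on which no moment condition is imposed.
Accordingly, our proof uses no bound on $\sup_n\E V_t(\Lambda_n)$.
\end{remark}

\section{A Randomization Procedure Without Shift}
\label{sec:feasible}

\subsection{Feasible Randomization Procedure}

Fix $0<p<\min(\rho,1-\rho)$ and measurable functions $\alpha_1,\dots,\alpha_d:\R^d\to[-1,1]$.
The parameter is a matrix $\theta=(\xi_1,\dots,\xi_d)$ with columns in $\R^d$, and $\epsilon(\theta)\ge0$ is any measurable function of it.
The allocation function is
\begin{equation}
\label{eq:alloc}
g_\theta(\Lambda,x)=\rho+\frac pd\sum_{i=1}^d\alpha_i(x)\beta_i(\theta,\Lambda),
\end{equation}
where
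\[
\beta_i(\theta,\Lambda)=-\sgn(\tau_i)\sin\Big(\frac\pi2\min\{|\tau_i|,1\}\Big),\qquad
\tau_i=\sqrt{\frac{1+\epsilon(\theta)^2}{1+\epsilon(\theta)^2\|\Lambda\|^2}}\;\frac{\xi_i^T\Lambda}{\|\xi_i\|},
\]
and $\tau_i=0$ if $\xi_i=0$.
The oracle parameter $\theta^*$ has columns $\xi_i^*=\E[\alpha_i(X)X]$.

The feasible procedure of \cite{FM} takes $\alpha_i(x)=\sgn(x_i)$, a particular function $\epsilon$, and the parameter $\theta_n$ with columns $n^{-1}\sum_{j\le n}\alpha_i(X_j)X_j$.
By the strong law of large numbers, $\theta_n\to\theta^*$ almost surely.

\subsection{Properties of the Procedure}

\begin{theorem}
\label{thm:feasible}
Let the allocation function be \eqref{eq:alloc}.
Suppose that Assumption \ref{as:exp} holds, that $\xi_1^*,\dots,\xi_d^*$ are linearly independent, and that $\theta_n\to\theta^*$ almost surely.
Then $\Lambda_n=O_P(1)$.
If $\E Y^2<\infty$, then
\[
\frac1{\sqrt N}\sum_{n=1}^N(T_n-\rho)Y_n\xrightarrow{d}\mathcal N\big(0,\ \rho(1-\rho)\,\E(Y-a^TX)^2\big),
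\]
where $a\in\R^d$ is the unique solution of $\E[\alpha_i(X)(Y-a^TX)]=0$, $i=1,\dots,d$.
\end{theorem}

\begin{remark}
The theorem also applies to $\theta_n\equiv\theta^*$, with the same variance, so it contains Corollaries 5.1 and 5.2 of \cite{FM}.
It does not require Assumption \ref{as:spread}, and therefore covers discrete and mixed covariates.
\end{remark}

\begin{example}
Tao and Zhang \cite[Remark 3.2]{TZ} note that this variance had not been shown to be at most $\rho(1-\rho)\E Y^2$, its value under complete randomization.
It can in fact be larger.
Take $d=1$, $X$ standard normal, $\alpha_1=\sgn$ and $Y=\sgn(X)-\sqrt{2/\pi}\,X$.
Then $Y-aX=\sgn(X)-\sqrt{\pi/2}\,X$, and
\[
\E(Y-aX)^2=\frac\pi2-1=\frac\pi2\,\E Y^2 .
\]
\end{example}

\section{Discussion}
\label{sec:discussion}

The proofs separate the roles of the assumptions.
Negative feedback gives balance.
The spread-out condition serves only to solve the Poisson equation.
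The Lipschitz and step-size conditions make the solutions telescope along the adaptive path.
For the allocation function \eqref{eq:alloc}, the linear function $\Lambda\mapsto-a^T\Lambda$ solves the Poisson equation for $h_\theta$ at every $\theta$, which explains why the last three conditions can then be dropped.
We do not know whether Theorem \ref{thm:clt} has an analogue for general allocation functions without the spread-out condition.

\appendix

\section{Proofs for the General Framework}
\label{app:general}

Assumption \ref{as:exp} holds in Appendices \ref{app:general}--\ref{app:clt}.
We repeatedly use the inequality
\begin{equation}
\label{eq:submult}
V_t(\Lambda+(j-\rho)x)\le V_t(\Lambda)V_t(x),\qquad j\in\{0,1\}.
\end{equation}
For $t\le\lambda$, it gives $P_\theta V_t\le CV_t$ for all $\theta$, and $\E V_t(\Lambda_n)\le\{\E V_t(X)\}^n<\infty$.

\subsection{Drift Inequality}

The following is the classical exponential drift estimate; see Hajek \cite{Ha}.

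\begin{lemma}
\label{lem:drift}
There is a $t_0\in(0,\lambda/2]$ such that, for each $t\in(0,t_0]$, there are $c\in(0,1)$ and $b\ge1$ with
\[
P_\theta V_t\le(1-c)V_t+b\quad\text{on }W_\Gamma,\qquad\text{for all }\theta\in K_{M,\Delta}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda\in W_\Gamma$ with $\|\Lambda\|\ge r_0:=\max\{M,\E\|X\|^2/\Delta\}$.
Let $w=(T-\rho)X$ be a step from $\Lambda$ under $P_\theta$, and put $J=\|\Lambda+w\|-\|\Lambda\|$.
Then $|J|\le\|X\|$ and
\[
J\le\frac{\|\Lambda+w\|^2-\|\Lambda\|^2}{2\|\Lambda\|}\le\frac{w^T\Lambda}{\|\Lambda\|}+\frac{\|X\|^2}{2\|\Lambda\|},
\]
so $\E J\le-\Delta/2$ by \eqref{eq:feedback}.
Since $e^y\le1+y+y^2e^{|y|}$, for $t\le\lambda/2$ we have
\[
\frac{P_\theta V_t(\Lambda)}{V_t(\Lambda)}=\E e^{tJ}\le1-\frac{t\Delta}2+t^2\,\E\big[\|X\|^2e^{\lambda\|X\|/2}\big].
\]
For all small $t$, this is at most $1-c$ with $c=t\Delta/4<1$.
If $\|\Lambda\|<r_0$, then \eqref{eq:submult} gives $P_\theta V_t(\Lambda)\le b:=e^{tr_0}\E V_t(X)$.
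\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}

We localize as in \cite{FM}.
Write $V=V_{t_0}$, fix $k$, and for $n\ge k$ put
\[
e_n=\E\big[V(\Lambda_n)\,\I(\theta_j\in K_{M,\Delta}\text{ for }k\le j<n)\big].
\]
Then $e_k<\infty$, and conditioning on $\F_n$ gives $e_{n+1}\le(1-c)e_n+b$.
Hence
\[
\sup_n\E\big[V(\Lambda_n)\,\I(E_k)\big]<\infty,\qquad E_k=\{\theta_j\in K_{M,\Delta}\text{ for all }j\ge k\}.
\]
Since $\mathbb P(E_k)\to1$, Markov's inequality gives $\Lambda_n=O_P(1)$.
It also gives $\sum_n\mathbb P(E_k\cap\{V(\Lambda_n)>n^2\})<\infty$ for every $k$, and the second claim follows from the Borel--Cantelli lemma.
\qed

\subsection{Minorization}

\begin{lemma}
\label{lem:minor}
Let Assumption \ref{as:spread} hold.
For every $R>0$, there are an integer $m\ge1$, a number $\delta>0$ and a probability $\nu$ with bounded support such that $P_\theta^m(\Lambda,\cdot)\ge\delta\nu$ for all $\theta$ and all $\|\Lambda\|\le R$.
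\end{lemma}

\begin{proof}
Replacing $f_s$ by $\min\{f_s,1\}$, we may take it to be bounded as well as integrable.
Then $\varphi=f_s*f_s$ is continuous and has positive integral, so it is positive on some ball $B(z,r)$.
By induction, $\varphi^{*k}$ is continuous and positive on $B(kz,kr)$, the sum of $k$ copies of that ball.
Choose $k$ with $kr>R+1$, and put $m=2kd_s$.
Since $P_\theta(\Lambda,\cdot)\ge\iota\,\Gamma_\rho(\cdot-\Lambda)$,
\[
P_\theta^m(\Lambda,dy)\ge\iota^m\varphi^{*k}(y-\Lambda)\,dy .
\]
If $\|\Lambda\|\le R$ and $y\in B(kz,1)$, then $y-\Lambda$ lies in a fixed compact subset of $B(kz,kr)$, on which $\varphi^{*k}$ has a positive minimum.
Take $\nu$ uniform on $B(kz,1)$.
\end{proof}

\subsection{Poisson Equation and Proof of Theorem \ref{thm:fixed}}

\begin{lemma}
\label{lem:poisson}
Let Assumption \ref{as:spread} hold and let $t\in(0,t_0]$.
For each $\theta\in K_{M,\Delta}$, the kernel $P_\theta$ has a unique invariant probability $\pi_\theta$, and there is a linear operator $H_\theta$ on $\cB_t$ with
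\begin{equation}
\label{eq:poisson}
(I-P_\theta)H_\theta f=f-\pi_\theta f,\qquad f\in\cB_t .
\end{equation}
The operator norms of $\pi_\theta:\cB_t\to\R$ and $H_\theta:\cB_t\to\cB_t$ are bounded over $K_{M,\Delta}$.
Under Assumption \ref{as:lip}, both are Lipschitz functions of $\theta\in S$ in operator norm.
\end{lemma}

\begin{proof}
\textbf{Contraction.}
Write $V=V_t$ and $b'=b/c$.
Lemma \ref{lem:drift} holds on $W_\Gamma=\R^d$, and iterating it gives
\begin{equation}
\label{eq:iterate}
P_\theta^nV\le(1-c)V+b',\qquad n\ge1 .
\end{equation}
Apply Lemma \ref{lem:minor} to the ball $A=\{V\le2b'/c\}$.
Then
\[
Q_\theta(\Lambda,\cdot)=P_\theta^m(\Lambda,\cdot)-\delta\,\I_A(\Lambda)\,\nu
\]
is a nonnegative kernel of total mass $1-\delta\I_A(\Lambda)$.
The weight $\tilde V=V+b'/\delta$ lies between $V$ and $(1+b'/\delta)V$, and it satisfies
\begin{equation}
\label{eq:contraction}
Q_\theta\tilde V\le(1-c)V+b'+\frac{b'}\delta(1-\delta\I_A)
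=\tilde V-cV+b'(1-\I_A)\le\tilde V-\frac c2V\le\gamma\tilde V,
\end{equation}
where $\gamma=1-c/(2+2b'/\delta)<1$.
Therefore
\[
G_\theta=\sum_{j\ge0}Q_\theta^j=(I-Q_\theta)^{-1}
\]
is a nonnegative kernel and a bounded operator on $\cB_t$, uniformly in $\theta\in K_{M,\Delta}$.

\textbf{Solution.}
Since $G_\theta1\ge1$, we may define a probability and an operator by
\begin{equation}
\label{eq:formulas}
\pi_\theta f=\frac{\nu G_\theta f}{\nu G_\theta1},\qquad
H_\theta f=\sum_{j=0}^{m-1}P_\theta^jG_\theta(f-\pi_\theta f).
\end{equation}
Both are bounded on $\cB_t$, uniformly in $\theta$.
The function $w=G_\theta(f-\pi_\theta f)$ has $\nu w=0$, so $P_\theta^mw=Q_\theta w$.
Hence
\[
(I-P_\theta)H_\theta f=(I-P_\theta^m)w=(I-Q_\theta)w=f-\pi_\theta f,
\]
which is \eqref{eq:poisson}.
Telescoping and \eqref{eq:iterate} now give
\begin{equation}
\label{eq:cesaro}
\Big|\sum_{j=0}^{n-1}P_\theta^jf-n\,\pi_\theta f\Big|=|H_\theta f-P_\theta^nH_\theta f|\le C|f|_tV .
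\end{equation}
Thus, for bounded $f$, the averages $n^{-1}\sum_{j<n}P_\theta^jf$ converge to $\pi_\theta f$ pointwise and boundedly.
Replacing $f$ by $P_\theta f$ does not change their limit, so $\pi_\theta$ is invariant.
Integrating them against any invariant probability shows that it equals $\pi_\theta$.
In particular, $\pi_\theta$ does not depend on $t$.

\textbf{Lipschitz continuity.}
For $\theta,\theta'\in S$, inequality \eqref{eq:submult} gives
\[
|(P_\theta-P_{\theta'})f|_t\le2L_g\,\E V(X)\,\|\theta-\theta'\|\,|f|_t .
\]
Sums and products of bounded Lipschitz maps are bounded and Lipschitz, so $Q_\theta$ is Lipschitz.
So is $G_\theta$, because $G_\theta-G_{\theta'}=G_\theta(Q_\theta-Q_{\theta'})G_{\theta'}$.
The claim follows from \eqref{eq:formulas}, where the denominator is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The expectation in the theorem equals $\sum_{j<n}P_\theta^jh_\theta(\Lambda)$, and $|h_\theta|\le\E|Y|$.
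Apply Lemma \ref{lem:poisson} and \eqref{eq:cesaro} with $t=t_0$.
\end{proof}

\section{Proofs for the Feasible Randomization Procedure}
\label{app:feasible}

\subsection{Proof of Theorem \ref{thm:feasible}: Balance}

Take $\theta$ close enough to $\theta^*$ that no $\xi_i$ vanishes.
Let $\|\Lambda\|\ge1$, $v=\Lambda/\|\Lambda\|$ and $c_i=\xi_i^Tv/\|\xi_i\|\in[-1,1]$.
Since $(1+\epsilon^2)\|\Lambda\|^2\ge1+\epsilon^2\|\Lambda\|^2$, the number $\tau_i$ is $c_i$ times a factor that is at least $1$.
Because $\sin(\pi y/2)\ge y$ on $[0,1]$, it follows that $\beta_ic_i\le-c_i^2$.
The left side of \eqref{eq:feedback} is therefore
\[
\frac pd\sum_{i=1}^d\beta_i\,{\xi_i^*}^Tv\le\frac pd\sum_{i=1}^d\Big[\|\xi_i-\xi_i^*\|-\frac{(\xi_i^Tv)^2}{\|\xi_i\|}\Big].
\]
The right side is continuous in $(\theta,v)$.
At $\theta=\theta^*$ it is negative for every unit vector $v$, since the $\xi_i^*$ span $\R^d$.
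By compactness of the unit sphere, some neighborhood of $\theta^*$ lies in $K_{1,\Delta}$ for some $\Delta>0$.
Theorem \ref{thm:bounded} gives $\Lambda_n=O_P(1)$.
\qed

\subsection{Proof of Theorem \ref{thm:feasible}: Asymptotic Normality}

We follow the pattern of \cite[proof of Theorem 3.2]{TZ}.
Put $R=Y-a^TX$, $R_n=Y_n-a^TX_n$ and $D_n=(T_n-\rho)R_n$.
Then
\[
\sum_{n=1}^N(T_n-\rho)Y_n=\sum_{n=1}^ND_n+a^T\Lambda_N=\sum_{n=1}^ND_n+O_P(1).
\]
With $b_{n,i}=(p/d)\beta_i(\theta_n,\Lambda_n)$, the choice of $a$ gives
\[
\E[D_{n+1}\mid\F_n]=\sum_{i=1}^db_{n,i}\,\E[\alpha_i(X)R]=0 .
\]
The identity $(T-\rho)^2=\rho(1-\rho)+(1-2\rho)(T-\rho)$ likewise gives
\[
\E[D_{n+1}^2\mid\F_n]=\rho(1-\rho)\E R^2+(1-2\rho)\sum_{i=1}^db_{n,i}\,\E[\alpha_i(X)R^2].
\]
Now $\Lambda_N-\sum_i\big(\sum_{n<N}b_{n,i}\big)\xi_i^*$ is a martingale with second moment at most $N\E\|X\|^2$.
As $\Lambda_N=O_P(1)$ and the $\xi_i^*$ are linearly independent, $N^{-1}\sum_{n<N}b_{n,i}\to0$ in probability for each $i$.
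The average conditional variance thus tends to $\rho(1-\rho)\E R^2$ in probability.
The Lindeberg condition holds because $|D_{n+1}|\le|R_{n+1}|$, where $R_{n+1}$ is a copy of the square integrable variable $R$ and is independent of $\F_n$.
Lemma \ref{lem:mart}(b) completes the proof.
\qed

\section{Central Limit Theorem}
\label{app:clt}

Assume the hypotheses of Theorem \ref{thm:clt}.
Decreasing $\kappa$ if necessary, write $\kappa=1/2+2\eta$ with $0<\eta<1/4$, and put $t_1=\eta t_0/2$.
By Theorem \ref{thm:bounded},
\begin{equation}
\label{eq:growth}
V_t(\Lambda_n)=O(n^\eta)\quad\text{almost surely, for }0<t\le t_1 .
\end{equation}

Let $\cL_t$ be the set of bounded Lipschitz maps $\theta\mapsto f_\theta$ from $S$ to $\cB_t$.
Such a family is continuous in $\theta$ and measurable in $\Lambda$, hence jointly measurable.
We extend it by zero to $\theta\notin S$.
Almost surely only finitely many $n$ have $\theta_n\notin S$, so these indices never affect the limit of a normalized sum.
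By Lemma \ref{lem:poisson}, if $f\in\cL_t$ and $t\le t_0$, then $(H_\theta f_\theta)\in\cL_t$ and $\theta\mapsto\pi_\theta f_\theta$ is continuous on $S$.

\subsection{Sums along the Adaptive Path}

\begin{lemma}
\label{lem:path}
Let $0<t\le t_1$ and $u,f\in\cL_t$.
Almost surely,
\begin{gather}
\sum_{n=0}^{N-1}\big[u_{\theta_n}(\Lambda_n)-u_{\theta_n}(\Lambda_{n+1})\big]=o(\sqrt N),\label{eq:telescope}\\
\frac1N\sum_{n=0}^{N-1}f_{\theta_n}(\Lambda_n)\to\pi_{\theta^*}f_{\theta^*}.\label{eq:lln}
\end{gather}
\end{lemma}

\begin{proof}
The first sum equals
\[
u_{\theta_0}(\Lambda_0)-u_{\theta_N}(\Lambda_N)+\sum_{n=1}^N(u_{\theta_n}-u_{\theta_{n-1}})(\Lambda_n).
\]
By \eqref{eq:growth} and Assumption \ref{as:theta}, this is $O(N^\eta)+\sum_{n\le N}O(n^{\eta-\kappa})=O(N^{1/2-\eta})$.

For \eqref{eq:lln}, take $u_\theta=H_\theta f_\theta$ and $\zeta_{n+1}=u_{\theta_n}(\Lambda_{n+1})-P_{\theta_n}u_{\theta_n}(\Lambda_n)$.
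When $\theta_n\in S$, equation \eqref{eq:poisson} reads
\[
f_{\theta_n}(\Lambda_n)=\pi_{\theta_n}f_{\theta_n}+\zeta_{n+1}+\big[u_{\theta_n}(\Lambda_n)-u_{\theta_n}(\Lambda_{n+1})\big].
\]
The first term on the right tends to $\pi_{\theta^*}f_{\theta^*}$, and the average of the last tends to zero by \eqref{eq:telescope}.
By \eqref{eq:submult}, the $\zeta_n$ are square integrable martingale differences with $\E[\zeta_{n+1}^2\mid\F_n]\le CV_t(\Lambda_n)^2=O(n^{2\eta})$.
Their average tends to zero by Lemma \ref{lem:mart}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Put $t=t_1/2$ and $V=V_t$.
The function $h_\theta(\Lambda)$ is bounded by $\E|Y|$ and is Lipschitz in $\theta\in S$ with constant $L_g\E|Y|$.
Hence $u_\theta=H_\theta h_\theta$ defines a member of $\cL_t$.

\textbf{Martingale approximation.}
Define
\[
\Psi_{n+1}=(T_{n+1}-\rho)Y_{n+1}+Z_{n+1}+u_{\theta_n}(\Lambda_{n+1}),\qquad
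D_{n+1}=\Psi_{n+1}-\E[\Psi_{n+1}\mid\F_n].
\]
When $\theta_n\in S$, equation \eqref{eq:poisson} gives $\E[\Psi_{n+1}\mid\F_n]=\mu_n+\E Z+u_{\theta_n}(\Lambda_n)$, that is,
\[
(T_{n+1}-\rho)Y_{n+1}+Z_{n+1}-\mu_n-\E Z=D_{n+1}+\big[u_{\theta_n}(\Lambda_n)-u_{\theta_n}(\Lambda_{n+1})\big].
\]
By \eqref{eq:telescope}, it suffices to check the hypotheses of Lemma \ref{lem:mart}(b) for $(D_n)$.

\textbf{Conditional variance.}
Let $U=|Y|+|Z|+V(X)$, so that $U\ge1$ and $\E U^2<\infty$.
For $j\in\{0,1\}$, put
\[
\psi_\theta(\Lambda,j)=(j-\rho)Y+Z+u_\theta(\Lambda+(j-\rho)X).
\]
By \eqref{eq:submult}, both $|\psi_\theta(\Lambda,j)|$ and the Lipschitz constant of $\psi_\theta(\Lambda,j)$ in $\theta\in S$ are at most $CV(\Lambda)U$.
Since $g_\theta$ is bounded and Lipschitz on $S$, the moments
\[
m_\theta^{(k)}(\Lambda)=\E\big[g_\theta(\Lambda,X)\psi_\theta(\Lambda,1)^k+\{1-g_\theta(\Lambda,X)\}\psi_\theta(\Lambda,0)^k\big],\qquad k=1,2,
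\]
satisfy $m^{(k)}\in\cL_{kt}$.
Therefore $q=m^{(2)}-(m^{(1)})^2$ belongs to $\cL_{2t}=\cL_{t_1}$.
When $\theta_n\in S$, we have $\E[D_{n+1}^2\mid\F_n]=q_{\theta_n}(\Lambda_n)$.
By \eqref{eq:lln}, almost surely
\[
\frac1N\sum_{n=0}^{N-1}\E[D_{n+1}^2\mid\F_n]\to\sigma^2:=\pi_{\theta^*}q_{\theta^*}.
\]

\textbf{Lindeberg condition.}
Let $U_{n+1}$ be the copy of $U$ belonging to unit $n+1$; it is independent of $\F_n$.
The bound on $|\psi_\theta|$ also holds off $S$, where $u_\theta=0$.
As $U\ge1$, there is thus a constant $C_1$ with $|D_{n+1}|\le C_1V(\Lambda_n)U_{n+1}$ for all $n$.
In particular, each $D_n$ is square integrable.
The function $\omega(r)=\E[U^2\I(U>r)]$ decreases to zero, and for every $y>0$,
\[
\frac1N\sum_{n=0}^{N-1}\E\big[D_{n+1}^2\I(|D_{n+1}|>y\sqrt N)\mid\F_n\big]
\le\omega\Big(\frac{y\sqrt N}{C_1\max_{n<N}V(\Lambda_n)}\Big)\cdot\frac{C_1^2}N\sum_{n=0}^{N-1}V(\Lambda_n)^2 .
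\]
Almost surely, the first factor tends to zero by \eqref{eq:growth}.
The second has a finite limit by \eqref{eq:lln}, applied to the constant family $V^2\in\cL_{t_1}$.

Lemma \ref{lem:mart}(b) now gives the limit $\mathcal N(0,\sigma^2)$.
The constant sequence $\theta_n\equiv\theta^*$ satisfies Assumption \ref{as:theta} with the same $\kappa$.
It therefore leads to the same function $q_{\theta^*}$ and the same $\sigma^2$.
\qed

\section{Other Lemmas}
\label{app:other}

Parts (a) and (b) below are special cases of Theorem 2.18 and Corollary 3.1 of Hall and Heyde \cite{HaHe}, respectively.

\begin{lemma}
\label{lem:mart}
Let $(D_n)$ be square integrable martingale differences with respect to $(\F_n)$.
\begin{enumerate}
\item[(a)] If $\sum_nn^{-2}\E[D_n^2\mid\F_{n-1}]<\infty$ almost surely, then $N^{-1}\sum_{n\le N}D_n\to0$ almost surely.
\item[(b)] Suppose that, for a constant $\sigma\ge0$ and every $y>0$,
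\[
\frac1N\sum_{n\le N}\E[D_n^2\mid\F_{n-1}]\xrightarrow{\mathbb P}\sigma^2,\qquad
\frac1N\sum_{n\le N}\E\big[D_n^2\I(|D_n|>y\sqrt N)\mid\F_{n-1}\big]\xrightarrow{\mathbb P}0 .
\]
Then $N^{-1/2}\sum_{n\le N}D_n\xrightarrow{d}\mathcal N(0,\sigma^2)$.
\end{enumerate}
\end{lemma}

\end{document}
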